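# The cost of stationarity in the Gaussian representation of indicator variograms and madograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every madogram is a mixture of madograms of Gaussian random fields, and every indicator variogram is a mixture of their median indicator variograms. We ask what multiplicative error must be accepted when the target depends only on the lag and the Gaussian fields are required to have stationary increments. On the real line, no constant factor suffices: a continuous stationary indicator variogram $g$ can be matched up to a factor of order $\log(1/g)$, and we construct one for which this order cannot be improved. On a finite abelian group with $n$ elements, such as a periodic grid, every stationary madogram can be matched at all lags within a factor $O((\log\log n)^2)$. On every cyclic group, some madogram requires a factor of order at least $\log\log n$. As a by-product, translation-invariant $\ell_1$ metrics on abelian groups of order $n$ embed into $\ell_1$ of dimension $O(\log^2n)$ with distortion $O((\log\log n)^2)$, which is impossible for general $n$-point $\ell_1$ metrics.

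## 1. Introduction

### 1.1. Indicator Variograms, Madograms and Gaussian Random Fields

The madogram of a random field $Z$ is the mapping $(x,y)\mapsto\frac12\mathbb E|Z(x)-Z(y)|$. When $Z$ takes its values in $\{0,1\}$ and has a constant mean, the madogram coincides with the variogram and is called an indicator variogram. Gaussian fields supply the classical examples. A zero-mean Gaussian field with variogram $\gamma$ has madogram $\sqrt{\gamma/\pi}$ [1]. The median indicator of a standard Gaussian field with correlation function $\rho$ has variogram $\frac1{2\pi}\arccos\rho$ [2].

Emery, Lantuéjoul, Mery and Maleki [3] showed that these examples generate all the others. The madograms and the indicator variograms are, respectively, the mappings

$$\int\sqrt{\gamma_\omega}\;F(\mathrm d\omega)\qquad\text{and}\qquad\frac1{2\pi}\int\arccos\rho_\omega\;F(\mathrm d\omega),\tag{1}$$

where $F$ is a probability measure, the $\gamma_\omega$ are variograms and the $\rho_\omega$ are correlation functions. They deduce a simulation algorithm: draw $\omega$, simulate the corresponding Gaussian field, and truncate it.

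### 1.2. The Need for Stationary Components

Call a mapping of $(x,y)$ *stationary* if it depends only on the lag $h=x-y$. For a stationary target, one would like stationary components in (1), because these are described by spectral measures and simulated by Fourier methods. The components obtained in [3] are of another nature: each encodes one realization of the field to be simulated.

As noted in [3, Remark 1], a result of Martins de Carvalho and Clark [4] rules out an exact representation of all stationary indicator variograms by stationary components. It does not say whether the discrepancy is a few percent or arbitrarily large. This leads to a question that does not seem to have been raised:

> *Within what factor can a stationary madogram, or indicator variogram, be reproduced at all lags by (1) when the components must be stationary?*

### 1.3. Aims and Scope

We answer this question up to constants for continuous indicator variograms in Euclidean spaces. For finite abelian groups of order $n$, we answer it up to the exponent of $\log\log n$. Section 2 fixes the terminology and recalls earlier work, Section 3 states the results, and Section 4 describes the examples behind them. A discussion and conclusions follow in Sections 5 and 6. Background is gathered in Appendix A, and the proofs in Appendices B and C.

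Throughout, $c$ and $C$ are positive absolute constants whose values may change from line to line.

## 2. Review of Known Results

In this section, $G$ is $\mathbb R^N$, a lattice, or a finite abelian group.

### 2.1. Stationary Mixtures

**Definition 1.** A *Gaussian madogram* on $G$ is the square root $\eta$ of a stationary variogram. A *stationary mixture* is a finite-valued mapping $\int\eta_\omega F(\mathrm d\omega)$, where the $\eta_\omega$ are Gaussian madograms. A *median mixture* is a mapping $\frac1{2\pi}\int\arccos\rho_\omega\,F(\mathrm d\omega)$, where the $\rho_\omega$ are stationary correlation functions.

Stationary mixtures form a convex cone. Every median mixture is within a factor $\pi/2$ of a stationary mixture, since

$$\sqrt{2(1-\rho)}\le\arccos\rho\le\tfrac\pi2\sqrt{2(1-\rho)}.\tag{2}$$

**Definition 2.** For a finite group $G$, $\kappa(G)$ is the infimum of the numbers $\kappa\ge1$ such that every stationary madogram $d$ on $G$ admits a stationary mixture $\tilde d$ with $d\le\tilde d\le\kappa d$.

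### 2.2. Mixtures of Single Frequencies

The simplest approximation uses one frequency per component. Austin, Naor and Valette [5] used characters to embed invariant metrics of negative type into $L^1$ with distortion $O(\log m)$, where $m$ is the *exponent* of the group, i.e., the least positive integer with $mG=0$. The next statement is a variant of their bound, and the series in it is that of [3, Example 1].

**Proposition 1.** (i) Let $g$ be a continuous stationary indicator variogram on $G$. Then $\tilde g(h)=\frac8{\pi^2}\sum_{k\ge1\text{ odd}}g(kh)/k^2$ is a median mixture, and

$$\tfrac8{\pi^2}\,g\le\tilde g\le g\,\bigl(3+\log(1/g)\bigr).$$

(ii) If $G$ is finite with exponent $m\ge2$, then $\kappa(G)\le C\log m$.

For the cyclic group $\mathbb Z_n$, this gives $\kappa(\mathbb Z_n)\le C\log n$.

### 2.3. Dimension Reduction

The madograms on a finite set are exactly its $\ell_1$ semi-distances. Any of them on $n$ points embeds into Hilbert space, and hence into $\ell_1^{O(\log n)}$, with distortion $O(\sqrt{\log n})$ [6]. Little more is possible in general: some $n$-point $\ell_1$ metrics need dimension $n^{c/D^2}$ for distortion $D$ [7, 8]. A dimension polynomial in $\log n$ can thus force a distortion of order $\sqrt{\log n/\log\log n}$.

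## 3. Main Results

### 3.1. Euclidean Spaces

The logarithm in Proposition 1(i) cannot be avoided by any choice of stationary components.

**Theorem 1.** There is a nonzero continuous stationary indicator variogram $g$ on $\mathbb R$ with the following property. If $\tilde g$ is a stationary mixture or a median mixture, and $\tilde g\ge ag$ near the origin for some $a>0$, then

$$\limsup_{h\to0}\frac{\tilde g(h)}{g(h)\log(1/g(h))}\ge ca .$$

In particular, no such mixture is within a constant factor of $g$.

The example extends to $\mathbb R^N$ as a function of the first coordinate. It cannot be made isotropic when $N\ge2$.

**Proposition 2.** For $N\ge2$, every continuous isotropic madogram $d$ on $\mathbb R^N$ admits a stationary mixture $\tilde d$ with isotropic components such that $d\le\tilde d\le5d$.

### 3.2. Finite Abelian Groups

The main result is that, on a finite group, the loss is at most polynomial in $\log\log n$.

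**Theorem 2.** For every abelian group $G$ of order $n\ge3$,

$$\kappa(G)\le C(\log\log n)^2.$$

**Theorem 3.** (i) For every $n\ge3$, $\kappa(\mathbb Z_n)\ge c\log\log n$.

(ii) For every $J\ge1$, there is a finite abelian group of exponent $2\cdot4^J$ with $\kappa\ge J/40$. Hence the order $\log m$ in Proposition 1(ii) is optimal.

Both lower bounds are witnessed by indicator variograms.

**Corollary 1.** Every stationary indicator variogram $g$ on an abelian group of order $n\ge3$ admits a median mixture $\tilde g$ such that $c(\log\log n)^{-2}g\le\tilde g\le g$.

**Corollary 2 (Dimension reduction).** Let $d$ be a stationary madogram, i.e., a translation-invariant $\ell_1$ semi-distance, on an abelian group $G$ of order $n\ge3$. There are $q\le C\log^2n$ functions $z_1,\dots,z_q:G\to\mathbb R$ such that

$$d(x-y)\le\sum_{i=1}^q|z_i(x)-z_i(y)|\le C(\log\log n)^2\,d(x-y),\qquad x,y\in G.$$

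### 3.3. An Inequality for Stationary Mixtures

Theorems 1 and 3 rest on a linear inequality that holds for stationary mixtures and fails for some madograms. Index the nodes of the binary tree of depth $J$ by the binary words $I$ of length $|I|\le J$.

**Proposition 3.** Let $e_I$ be elements of a finite abelian group such that $4e_{I0}=4e_{I1}=e_I$ for $|I|<J$. Put $Y_j=\sum_{|I|=j-1}\epsilon_I(e_{I0}-e_{I1})$, where the $\epsilon_I$ are independent Rademacher variables. Then every stationary mixture $\tilde d$ satisfies

$$\sum_{j=1}^J2^j\,\mathbb E\,\tilde d(Y_j)\le20\cdot2^J\sum_{|I|=J}\tilde d(e_I).\tag{3}$$

## 4. Examples

### 4.1. Indicator Variograms Far from Stationary Mixtures

**Example 1 (Addition with carries on a tree).** Let $G_J$ be the abelian group generated by the $e_I$, $|I|\le J$, with the relations $4e_{I0}=4e_{I1}=e_I$ and $2e_\emptyset=0$. Its exponent is $m=2\cdot4^J$. Each element is uniquely written $\sum a_Ie_I$, with a root digit $a_\emptyset\in\{0,1\}$ and the other digits in $\{0,1,2,3\}$. Addition is performed digit by digit, each node passing its carry to its parent.

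Let $f(x)$ be the root digit of $x$, and let $U$ be uniform on $G_J$. The stationary indicator field $x\mapsto f(U+x)$ has variogram $d_J/2$, where $d_J(h)=\mathbb P\{f(U+h)\ne f(U)\}$. For all choices of the signs,

$$d_J(e_I)=4^{-J}\quad(|I|=J),\qquad d_J(Y_j)\ge2^{-j-1}\quad(1\le j\le J).\tag{4}$$

For $d_J$, the left side of (3) is therefore at least $J/2$, whereas the right side equals $20$.

**Example 2 (A periodic version on the line).** The $2^J$ leaves generate $G_J$, so $G_J\cong\mathbb Z_{m_1}\times\dots\times\mathbb Z_{m_\ell}$ with $\ell\le2^J$ and $m_i\le m$. On the torus $(\mathbb R/\mathbb Z)^\ell$, set $\bar f(t)=f(\lfloor m_1t_1\rfloor,\dots,\lfloor m_\ell t_\ell\rfloor)$. Let $Q=m^8$ and $\Lambda x=(x,Qx,\dots,Q^{\ell-1}x)$, and let $V$ be uniform on the torus. Then

$$D_J(x)=\mathbb P\{\bar f(V+\Lambda x)\ne\bar f(V)\},\qquad x\in\mathbb R,$$

is twice a continuous, $1$-periodic, stationary indicator variogram. Its restriction to $\frac1n\mathbb Z$ yields Theorem 3(i), and a mixture of rescaled copies yields Theorem 1.

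### 4.2. Single Frequencies Do Not Suffice for Theorem 2

**Example 3.** On $G=\prod_{k=1}^N\mathbb Z_{2^k}$, consider the Gaussian madogram $d$ given by

$$d(h)^2=\sum_k4^k\,|1-\exp(2\pi\mathrm ih_k/2^k)|^2.$$

If $d\le\sum_\chi a_\chi|1-\chi|\le\kappa d$, where $\chi$ runs over the characters and $a_\chi\ge0$, then $\kappa\ge\sqrt N/(2\pi)\ge c(\log|G|)^{1/4}$.

## 5. Discussion

### 5.1. The Role of Harmonics

A flat interface of a random set produces frequencies in every octave. Proposition 1 pays for each octave separately, hence its logarithm. The proof of Theorem 2 instead zooms in on a random point. It follows the local slope of the smoothed indicator, which is a martingale. At each scale, it draws a frequency from the local pattern and subtracts a suitable multiple of the slope already seen.

The residual frequencies of all scales enter a single Gaussian field, so that they add in quadrature. Their cost is controlled by the entropy of the martingale, which is $O(\log\log n)$. Each increment of the martingale is charged in $O(\log\log n)$ octaves, which explains the square in Theorem 2.

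### 5.2. Origin of the Tools

Several ingredients adapt classical ideas. The weight in Appendix B is a gradient in the sense of Hajłasz [9], used for a change of density in the spirit of Lewis [10]. The random signs in Step 5 follow the principle of Nikishin's theorem [11]. Averaging a Hilbertian distance to make it invariant goes back to [12]. The last step in the proof of Proposition 3 is a dyadic form of an embedding of Jawerth [13]. Corollary 2 combines Theorem 2 with importance sampling, as used to sparsify sums of norms and Cayley graphs [14, 15].

## 6. Conclusions

Requiring stationary components in (1) costs an unbounded factor. For continuous indicator variograms on the line, its worst-case order is $\log(1/g)$. For madograms on finite abelian groups of exponent at most $m$, it is $\log m$. For abelian groups of order $n$, the worst case lies between $c\log\log n$ and $C(\log\log n)^2$. We have not closed this last gap, nor do we claim an efficient algorithm for computing the mixture of Theorem 2.

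## Appendix A. Background

**Variograms.** A stationary madogram is even and subadditive, and it is a variogram. For any madogram $\delta$, stationary or not, $\mathrm e^{-\delta}$ is positive semidefinite [16]. By Bochner's theorem, a continuous stationary correlation function is the expectation of a random character.

On a finite group, the Gaussian madograms are the functions $\eta\ge0$ with $\eta^2=\sum_\chi a_\chi|1-\chi|^2$, $a_\chi\ge0$. They include $h\mapsto\|\Psi(\cdot+h)-\Psi\|_2$ for any $\Psi:G\to\mathbb C$. If the $\eta_i$ are Gaussian madograms, so is $(\sum\eta_i^2)^{1/2}$.

**Probabilistic inequalities.** Let $M_0=0,M_1,\dots,M_k$ be a real martingale, and $M^*=\max_j|M_j|$. Doob's inequality reads $\mathbb P\{M^*>s\}\le\mathbb E|M_k|/s$. Davis's inequality [17] reads

$$c\,\mathbb EM^*\le\mathbb E\Bigl(\sum_j(M_j-M_{j-1})^2\Bigr)^{1/2}\le C\,\mathbb EM^*.$$

For Rademacher sums, the Paley–Zygmund inequality gives $\mathbb P\{(\sum\epsilon_iy_i)^2\ge\frac12\sum y_i^2\}\ge\frac1{12}$.

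**Two auxiliary functions.** Put $\alpha(x)=\min(x^2,|x|)$ and $\beta(x)=\int_0^{|x|}\log(1+s)\,\mathrm ds$. Then $\beta$ is convex, $\beta(x)\le\min\{x^2/2,\ |x|\log(1+|x|)\}$, and

$$\beta(2x)\le4\beta(x),\qquad\beta(x+y)\le2\beta(x)+2\beta(y).\tag{A.1}$$

Separating the terms with $|y_i|\le1$ from the others gives

$$\Bigl(\sum y_i^2\Bigr)^{1/2}\le1+\sum\alpha(y_i).\tag{A.2}$$

Direct integration gives, for $s_1\ge2\max(1,|x|)$,

$$\int_1^\infty\alpha(x/s)\,\mathrm ds\le C\beta(x),\qquad\int_1^{s_1}\min(1,x^2/s^2)\,\mathrm ds\ge\tfrac12\alpha(x).\tag{A.3}$$

Finally, for $a>0$, the function $\Phi(x)=a\beta(x/a)$ satisfies $\Phi''(x)=1/(a+|x|)$. With $\lambda=a+|x|$, Taylor's formula yields

$$\Phi(x+y)-\Phi(x)-\Phi'(x)y\ge\int_0^{|y|}\frac{|y|-s}{\lambda+s}\,\mathrm ds=\lambda\beta(y/\lambda).\tag{A.4}$$

## Appendix B. Proof of Theorem 2

Write $\operatorname{avg}$ for the uniform average over $G$, and $\Delta_hf(x)=f(x+h)-f(x)$. Integration over excursion sets and averaging over translations show that a stationary madogram is a nonnegative combination of functions

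$$d(h)=\operatorname{avg}|\Delta_hf|,\qquad f:G\to\{0,1\}\text{ nonconstant}.$$

It suffices to treat one such $d$. After factoring out the periods of $f$, we have $|G|\le n$ and $1/n\le d(h)\le1$ for $h\ne0$.

Let $L$ be a power of two between $C_0\log^2n$ and $2C_0\log^2n$, and let $K=L^{12}$. The absolute constant $C_0$ is taken large enough, and the constants $c,C$ in Steps 1–7 do not depend on it. We shall prove the following.

**Claim.** For all weights $\omega(h)\ge0$, $h\ne0$, there is a finitely valued random Gaussian madogram $\eta$ such that

$$\mathbb E\eta\ge cd,\qquad\sum_h\omega(h)\,\mathbb E\eta(h)\le\kappa_0\sum_h\omega(h)d(h),\qquad\kappa_0=C\log^2L.$$

The claim implies the theorem. Indeed, the finite stationary mixtures $\tilde d\ge cd$ form a convex set. If none of them satisfied $\tilde d<2\kappa_0d$ at all nonzero lags, a separating hyperplane would give nonzero weights $\omega\ge0$ with $\sum\omega\tilde d\ge2\kappa_0\sum\omega d$ on this set, contrary to the claim.

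### Step 1. A weight that dominates all increments

Call a positive function $p$ on $G$ *$s$-slow* if $p(u+h)\le\mathrm e^{d(h)/s}p(u)$ for all $u,h$. This property is preserved by convolution with a probability. It implies

$$|p(u+h)-p(u)|\le2\,\frac{d(h)}s\,p(u)\qquad\text{if }d(h)\le s.\tag{B.1}$$

The probability $\mu_s\propto\mathrm e^{-d/s}$ is even and $s$-slow. Its normalizing sum is at least $1$ and its entropy is at most $\log n$, so

$$\sum_u\mu_s(u)d(u)\le s\log n.\tag{B.2}$$

With $s$ running over the powers of two in $[1/n,1]$, define

$$w_0(x)=1+\sum_s\frac1s\sum_u\mu_s(u)|\Delta_uf(x)|.$$

By (B.2), $\operatorname{avg}w_0\le C\log^2n$. For $h\ne0$, choose $s$ with $d(h)\le s<2d(h)$. Then

$$|\Delta_hf(x)|\le\sum_y\mu_s(y-x)\bigl(|f(y)-f(x)|+|f(y)-f(x+h)|\bigr)\le s\,w_0(x)+\mathrm e\,s\,w_0(x+h).$$

Thus $w=w_0/\operatorname{avg}w_0$ has average $1$ and satisfies

$$|\Delta_hf(x)|\le\tfrac L4\,d(h)\bigl(w(x)+w(x+h)\bigr).\tag{B.3}$$

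### Step 2. The martingale of slopes

Let $R_j=K^{4-j}$, and let $J\ge1$ be the least integer with $2R_{J+4}\le1/n$. Take $x_1$ uniform on $G$. For $1\le j\le J+5$, put $x_{j+1}=x_j+\xi_j$, with independent $\xi_j\sim\mu_{R_j}$. Write $x_*=x_{J+6}$.

From now on, the law of this chain is multiplied by the density $w(x_*)$. Let $\mathbb E_j$ denote conditional expectation given $x_1,\dots,x_j$ under the new law. Put $P_j=\mu_{R_j}*\dots*\mu_{R_{J+5}}$, which is $R_j$-slow, and let it act by convolution. For each $h$,

$$M_j(h)=\mathbb E_j\frac{\Delta_hf(x_*)}{w(x_*)}=\frac{P_j\Delta_hf(x_j)}{P_jw(x_j)},\qquad M_0(h)=0,$$

is a martingale with $\mathbb E|M_j(h)|\le d(h)$. By (B.3),

$$|M_j(h)|\le\frac{P_j|\Delta_hf|(x_j)}{P_jw(x_j)}\le Ld(h)\qquad\text{if }d(h)\le R_j.\tag{B.4}$$

Since $\Delta_{u+h}f-\Delta_uf-\Delta_hf=\Delta_u\Delta_hf$, inequality (B.1) for $P_j$ gives

$$|M_j(u+h)-M_j(u)-M_j(h)|\le2L\,\frac{d(u)d(h)}{R_j}\qquad\text{if }d(u),d(h)\le R_j.\tag{B.5}$$

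For $1\le j\le J$, define the local madogram

$$\delta_j(y,z)=\mathbb E_j|M_{j+5}(y)-M_{j+5}(z)|,\qquad\delta_j(h)=\delta_j(0,h).$$

Let $\nu=\mu_{R_j}*\dots*\mu_{R_{j+4}}$. Given $x_j$, the point $x_{j+5}$ equals $x$ with probability $\nu(x-x_j)P_{j+5}w(x)/P_jw(x_j)$. Hence

$$\delta_j(y,z)=\frac1{P_jw(x_j)}\sum_x\nu(x-x_j)\,|P_{j+5}f(x+y)-P_{j+5}f(x+z)|.$$

As $\nu$ is $R_j$-slow,

$$\mathrm e^{-1}\delta_j(h)\le\delta_j(u,u+h)\le\mathrm e\,\delta_j(h)\qquad\text{if }d(u)\le R_j.\tag{B.6}$$

Also, $\delta_j(h)$ is at most the middle term of (B.4), so $\delta_j(h)\le Ld(h)$ if $d(h)\le R_j$. Finally, $\mathbb E\delta_j(h)=\operatorname{avg}|\Delta_hP_{j+5}f|$, while (B.2) gives $\operatorname{avg}|f-P_{j+5}f|\le2R_{j+5}\log n$. Therefore

$$d(h)-4R_{j+5}\log n\le\mathbb E\delta_j(h)\le d(h).\tag{B.7}$$

### Step 3. Making local waves stationary

Fix $1\le j\le J$. The function $p=\max(\mathrm e^{-d/R_{j+1}},\frac1{2n})$ is $R_{j+1}$-slow. Put $p_0=p-\frac1{2n}$ and $\phi=p_0/\|p_0\|_2$, norms being taken for the counting measure. Since $p_0(0)\ge\frac12$, we have $\|p\|_2\le2\|p_0\|_2$. Hence

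$$\phi(u)\ne0\ \Rightarrow\ d(u)\le LR_{j+1},\qquad\|\phi(\cdot+h)-\phi\|_2\le4d(h)/R_{j+1}.\tag{B.8}$$

The second bound follows from (B.1), and is trivial when $d(h)>R_{j+1}$.

Let $\chi$ be a character, let $0<r\le R_{j+2}$, and let $\psi=aM_j+a'M_{j-1}$ with $|a|,|a'|\le C$. Then there is a Gaussian madogram $\zeta$ such that

$$\Bigl|\zeta(h)-r\bigl|1-\chi(h)\mathrm e^{\mathrm i\psi(h)/r}\bigr|\Bigr|\le\frac{CL^2}K\,d(h),\qquad h\in G.\tag{B.9}$$

Indeed, take $\Psi=r\phi\chi\mathrm e^{\mathrm i\psi/r}$ and $\zeta(h)=\|\Psi(\cdot+h)-\Psi\|_2$. The left side of (B.9) is at most

$$r\|\phi(\cdot+h)-\phi\|_2+\max_{\phi(u)\ne0}|\psi(u+h)-\psi(u)-\psi(h)|.$$

For $d(h)\le R_j$, apply (B.5) and (B.8). For $d(h)>R_j$, the two quantities compared in (B.9) lie in $[0,2r]$, and $2r\le d(h)/K$.

### Step 4. A random frequency

A pair $(j,r)$ is *admissible* if $1\le j\le J$ and $r$ is a power of two in $[R_{j+4},R_{j+2}]$. There are at most $C\log L$ admissible pairs for each $j$, and at most $L/2$ in all.

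In Steps 4 and 5, fix an admissible pair and condition on $x_1,\dots,x_j$. Write $M=M_j$, $M'=M_{j+5}$, $\delta=\delta_j$ and $\delta^+(h)=\delta(h)+d(h)/K$.

The function

$$\rho(h)=\sum_u\phi(u)\phi(u+h)\,\mathrm e^{-\delta(u,u+h)/r}$$

is the sum of the translates of a positive semidefinite kernel, and $\rho(0)=1$. Draw a random character $\chi$ with expectation $\rho$, conditionally independently of everything else. Write $\chi=\mathrm e^{\mathrm i\theta}$ with $\theta\in(-\pi,\pi]$. By (B.6) and (B.8),

$$1-\mathrm e^{-\delta(h)/(\mathrm er)}\le1-\rho(h)\le4\delta^+(h)/r.\tag{B.10}$$

*Tails.* For every integer $k\ge1$, we have $1-\rho(kh)\le Ck\delta^+(h)/r$. If $kd(h)\le R_j$, this follows from (B.10), since the triangle inequality and (B.6) give $\delta(kh)\le\mathrm ek\delta(h)$. Otherwise, $k\delta^+(h)/r\ge2$.

Let $0<\tau\le\pi$. When $|\theta|>\tau$, the mean of $1-\cos k\theta$ over $1\le k\le\lceil2\pi/\tau\rceil$ is at least $\frac12$. Consequently, $\mathbb P\{|\theta(h)|>\tau\}\le C\delta^+(h)/(r\tau)$.

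*A uniform bound.* For all $h$, we have $1-\rho(h)\le CLd(h)/r$, the case $d(h)>R_j$ being trivial. Put $s_0=r/L^3$. By (B.2) and Markov's inequality, the event

$$\Omega_1=\Bigl\{\sum_u\mu_{s_0}(u)\chi(u)\ge\tfrac12\Bigr\}$$

has probability at least $1-C/L\ge0.99$. On $\Omega_1$,

$$\tfrac12|1-\chi(h)|\le\|\mu_{s_0}(\cdot+h)-\mu_{s_0}\|_1\le2d(h)/s_0\qquad\text{for all }h.$$

Thus $T=r\theta\,\mathbf 1_{\Omega_1}$ satisfies

$$|T(h)|\le L^4d(h),\qquad\mathbb P\{|T(h)|>s\}\le C\delta^+(h)/s\quad(s>0).\tag{B.11}$$

*Real combinations.* Call $h$ *short* (at level $j$) if $0<d(h)\le R_{j+8}$. Take at most $K$ short lags $h_i$ and real numbers $c_i$, and put $\sigma=\sum|c_i|d(h_i)$. Then

$$\mathbb P\Bigl\{\Bigl|\sum c_iT(h_i)\Bigr|>s\Bigr\}\le\frac Cs\Bigl(\mathbb E_j\Bigl|\sum c_iM'(h_i)\Bigr|+\frac{L^4\sigma}K\Bigr).\tag{B.12}$$

To see this, assume by homogeneity that $\sigma=R_{j+6}$. Round each $c_i$ toward zero to an integer $n_i$, and set $k=\sum n_ih_i\in G$. Then

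$$\sum|c_i-n_i|\,d(h_i)\le KR_{j+8}=\sigma/K.$$

On $\Omega_1$, we have $|\sum n_i\theta(h_i)|\le L^4\sigma/r<\pi$. Hence $T(k)=\sum n_iT(h_i)$, which differs from $\sum c_iT(h_i)$ by at most $L^4\sigma/K$.

Adding or subtracting the $h_i$ one at a time, and using (B.5) at level $j+5$, gives $|M'(k)-\sum n_iM'(h_i)|\le2L\sigma/K$. With (B.4), we obtain

$$\delta^+(k)\le\mathbb E_j\Bigl|\sum c_iM'(h_i)\Bigr|+4L\sigma/K.$$

For $s\ge2L^4\sigma/K$, (B.12) now follows from (B.11) applied to $k$ and $s/2$. For smaller $s$, it is trivial.

### Step 5. Removing the known slope

For short $h$, set

$$\lambda_j(h)=|M(h)|+\frac{d(h)}L,\qquad b_j(h)=\lambda_j(h)\,\mathbb E_j\beta\Bigl(\frac{M'(h)-M(h)}{\lambda_j(h)}\Bigr)+\frac{\lambda_j(h)+d(h)}L.$$

We construct a random number $t$ such that, with probability at least $0.98$,

$$|t|\le C,\qquad\sum_{h\text{ short}}\omega(h)\lambda_j(h)\,\alpha\Bigl(\frac{T(h)-tM(h)}{\lambda_j(h)}\Bigr)\le C\sum_{h\text{ short}}\omega(h)b_j(h).\tag{B.13}$$

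*Choice of $t$.* Call a short lag $v$ *steep* if $|M(v)|\ge d(v)/L$. Consider the pairs of random variables

$$(z,t)=(0,0)\qquad\text{and}\qquad(z,t)=\Bigl(\frac{M'(v)}{M(v)},\frac{T(v)}{M(v)}\Bigr),\quad v\text{ steep}.$$

Choose one that minimizes $\varepsilon=\mathbb E_j\beta(z-1)$. This choice does not depend on $\chi$. Since $\varepsilon\le\beta(1)<1$, we have $\mathbb E_j|z|\le C$. Then (B.12), with $\sigma\le L$, shows that $|t|\le C$ with probability at least $0.99$.

Every short $h$ satisfies $\lambda_j(h)\varepsilon\le4b_j(h)$. For steep $h$, this follows from minimality, from $\lambda_j(h)\le2|M(h)|$ and from (A.1). For other $h$, it follows from $\lambda_j(h)\le2d(h)/L$. Define

$$X(h)=\frac{T(h)-tM(h)}{\lambda_j(h)},\qquad Y(h)=\frac{M'(h)-zM(h)}{\lambda_j(h)}.$$

Writing $M'-zM=(M'-M)-(z-1)M$ and using (A.1), we get

$$\lambda_j(h)\,\mathbb E_j\beta(Y(h))\le10\,b_j(h).\tag{B.14}$$

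The variables $X(h)$ and $Y(h)$ are combinations of values of $T$ and $M'$, respectively, at the same one or two short lags and with the same coefficients. For these coefficients, $\sigma\le(d(h)+L|M(h)|)/\lambda_j(h)=L$. In particular, $|X(h)|\le L^5$ and $|Y(h)|\le L^2$.

*Passing from $Y$ to $X$.* We may assume that $\omega$ is nonzero at some short lag. Let $H$ be an independent random short lag with law proportional to $\omega\lambda_j$, and put

$$b=\mathbb E_H\mathbb E_j\beta(Y(H))+1/L\in[1/L,L^4],\qquad q=\lceil2L^5/b\rceil\le4L^5/b.$$

Take $q$ independent copies $H_i$ of $H$, independent variables $S_i$ uniform on $[1,1+2L^5]$, and independent signs $\epsilon_i$. Set

$$\bar X=\sum_{i=1}^q\epsilon_iX(H_i)/S_i,\qquad\bar Y=\sum_{i=1}^q\epsilon_iY(H_i)/S_i.$$

By (A.2) and (A.3), the mean of $|\bar Y|$ is at most $1+Cqb/L^5\le C$. Given the $H_i,S_i,\epsilon_i$, these sums involve at most $2q\le K$ short lags, with $\sigma\le qL\le4L^7$. Applying (B.12) conditionally and averaging, we obtain

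$$\mathbb P\{|\bar X|>s\}\le C/s.$$

Let $a\ge16$, and fix a value of $\chi$ for which $\mathbb E_H\alpha(X(H))>ab$. By (A.3), the sum $\sum_i\min(1,X(H_i)^2/S_i^2)$ has mean greater than $a/2$. Its variance is at most its mean, so it exceeds $a/4$ with probability at least $\frac12$. By the Paley–Zygmund inequality, $\bar X^2>a/8$ with conditional probability at least $\frac1{24}$. It follows that

$$\mathbb P\{\mathbb E_H\alpha(X(H))>ab\}\le24\,\mathbb P\{\bar X^2>a/8\}\le C/\sqrt a.$$

This is at most $0.01$ for a large absolute constant $a$. Together with (B.14), it proves (B.13).

### Step 6. The mixture and its lower bound

For each admissible pair, let $\Omega_{j,r}$ be the event that $\Omega_1$ and (B.13) hold. Its conditional probability is at least $0.9$. With the $\chi$, $T$ and $t$ attached to this pair, define

$$B_{j,r}(h)=r\bigl|1-\chi(h)\mathrm e^{-\mathrm itM_j(h)/r}\bigr|\,\mathbf 1_{\Omega_{j,r}}\le|T(h)-tM_j(h)|\,\mathbf 1_{\Omega_{j,r}}.$$

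For $1\le j\le J$, define also

$$A_j(h)=R_{j+2}\bigl|1-\mathrm e^{\mathrm i(M_j(h)-M_{j-1}(h))/R_{j+2}}\bigr|,$$

and put

$$\eta^\circ=\Bigl(\sum_jA_j^2+\sum_{j,r}B_{j,r}^2\Bigr)^{1/2}.$$

There are at most $L$ terms. Replacing each nonzero term by the Gaussian madogram given by (B.9) produces a finitely valued random Gaussian madogram $\eta$ with $|\eta-\eta^\circ|\le d/L$. It is therefore enough to prove the two inequalities of the claim for $\eta^\circ$.

Fix $h\ne0$, and let $j\in\{1,\dots,J\}$ satisfy $2R_{j+4}\le d(h)<2R_{j+3}$. For $i\le j$, (B.4) gives $|M_i(h)-M_{i-1}(h)|\le R_{i+2}$. Hence $A_i(h)\ge\frac2\pi|M_i(h)-M_{i-1}(h)|$, and Davis's inequality yields

$$\mathbb E|M_j(h)|\le C\,\mathbb E\eta^\circ(h).\tag{B.15}$$

Suppose that $\delta_j(h)\ge d(h)/2$. Then $R_{j+4}\le\delta_j(h)\le R_{j+2}$, so some admissible $r$ satisfies $r\le\delta_j(h)<2r$. For this $r$, (B.10) gives $\mathbb E_j|1-\chi(h)|\ge1-\mathrm e^{-1/\mathrm e}>0.3$. The complement of $\Omega_{j,r}$ contributes at most $0.2$ to this expectation, so

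$$\mathbb E_jB_{j,r}(h)\ge r/10-C|M_j(h)|.$$

Thus, whatever the value of $\delta_j(h)$,

$$\mathbb E_j\eta^\circ(h)+C|M_j(h)|\ge\tfrac1{20}\bigl(\delta_j(h)-d(h)/2\bigr).$$

By (B.7), $\mathbb E\delta_j(h)\ge\frac34d(h)$. Taking expectations and using (B.15) gives $\mathbb E\eta^\circ(h)\ge cd(h)$.

### Step 7. The upper bound

Fix $h\ne0$, and split the terms of $\eta^\circ(h)$ into four groups.

*(a) All terms with $R_j<d(h)$.* Since $A_j\le2R_{j+2}$ and $B_{j,r}\le2r$, their sum is at most $d(h)$.

*(b) The $A_j$ with $d(h)\le R_j$.* Let $M^*$ be the maximum of $|M_j(h)|$ over these $j$. Doob's inequality and $M^*\le Ld(h)$ give $\mathbb EM^*\le d(h)(1+\log L)$. Since $A_j\le|M_j-M_{j-1}|$, Davis's inequality bounds the expected contribution of this group by $Cd(h)\log L$.

*(c) The $B_{j,r}$ with $R_{j+8}<d(h)\le R_j$.* There are at most $C\log L$ of them. Integrating the tail in (B.11) up to $L^4d(h)\le L^4K\delta^+(h)$ gives $\mathbb E_j|T(h)|\le C\delta^+(h)\log L$. By (B.7), $\mathbb EB_{j,r}(h)\le Cd(h)\log L$. This group contributes at most $Cd(h)\log^2L$.

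*(d) The $B_{j,r}$ such that $h$ is short at level $j$.* These levels, if any, form an interval $1\le j\le j_0(h)$. On this interval, $\lambda_j(h)\le M^*+d(h)/L$. As $\lambda\alpha(x/\lambda)$ is non-increasing in $\lambda$, (A.2) gives

$$\Bigl(\sum_{j\le j_0,\,r}B_{j,r}(h)^2\Bigr)^{1/2}\le M^*+\frac{d(h)}L+\sum_{j\le j_0,\,r}\lambda_j(h)\,\alpha\Bigl(\frac{B_{j,r}(h)}{\lambda_j(h)}\Bigr).$$

The term $M^*$ was bounded in (b). Multiply the last sum by $\omega(h)$, sum over $h$, and apply (B.13) to each pair $(j,r)$. The expectation of the result is at most

$$C\log L\,\sum_h\omega(h)\sum_{j\le j_0(h)}\mathbb Eb_j(h).$$

To bound the inner sum, use (A.4) with $a=d(h)/L$. The martingale property removes the linear term, so

$$\mathbb Eb_j(h)\le\mathbb E\Phi(M_{j+5}(h))-\mathbb E\Phi(M_j(h))+3d(h)/L.$$

For $i\le j_0+5$, (B.4) gives $0\le\Phi(M_i(h))\le|M_i(h)|\log(1+L^2)$. The sum telescopes and $J\le L$, hence

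$$\sum_{j\le j_0}\mathbb Eb_j(h)\le5d(h)\log(1+L^2)+3d(h).$$

Adding the four groups gives $\sum\omega\,\mathbb E\eta^\circ\le C\log^2L\sum\omega d$. This proves the claim and Theorem 2. ∎

## Appendix C. Other Proofs

**Proof of Proposition 1.** For $|\theta|\le\pi$, we have $|\theta|=\frac4\pi\sum_{k\ge1\text{ odd}}(1-\cos k\theta)/k^2$.

(i) The function $1-4g$ is the noncentered covariance of a $\pm1$ field. It therefore equals $\mathbb E\cos\theta$ for a random character $\mathrm e^{\mathrm i\theta}$. The series gives $\tilde g=\frac1{2\pi}\mathbb E\arccos(\cos\theta)$, which is a median mixture. The lower bound is the term $k=1$. The upper bound follows from $g(kh)\le\min(kg(h),\frac12)$, by splitting the sum at $k=1/(2g(h))$.

(ii) Write $d=\sum a_\chi(1-\operatorname{Re}\chi)$ with $a_\chi\ge0$, and put $\tilde d=\sum a_\chi|1-\chi|\ge d$. The series gives $\tilde d(h)\le\frac4\pi\sum_kd(kh)/k^2$, and $d(kh)\le\min(k,m)\,d(h)$. ∎

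**Proof of Proposition 2.** Write $d(h)=\varphi(|h|)$. For an integer $k\ge2$, any planar vector of length at most $kt$ is a sum of $k$ vectors of length $t$. Hence $\varphi(s)\le(2+s/t)\varphi(t)$.

The function $\bar\varphi(s)=\inf_{t>0}(2+s/t)\varphi(t)$ is concave and non-decreasing, and $\varphi\le\bar\varphi\le3\varphi$. It thus has the form $bs+\int\min(s,a)\,\nu(\mathrm da)$, with $b\ge0$ and $\nu\ge0$. Replace $\min(s,a)$ by $\sqrt2\,as/\sqrt{a^2+s^2}$, the square root of a Cauchy variogram. This multiplies it by a factor between $1$ and $\sqrt2$, and $3\sqrt2<5$. ∎

**Proof of Proposition 3.** It suffices to consider a Gaussian madogram $\eta$. If $|z_0|=|z_1|=1$ and $z_0^4=z_1^4$, then

$$|z_0-z_1|^2\le\sum_{a=0,1}\bigl(16|1-z_a|^2-|1-z_a^4|^2\bigr).\tag{C.1}$$

Indeed, both summands are nonnegative. If $z_0\ne z_1$, then $|z_0-z_1|^2\ge2$, and some $z_a$ satisfies $16|1-z_a|^2\ge4|z_0-z_1|^2\ge|z_0-z_1|^2+4$.

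The numbers $s_I=4^{|I|}\eta(e_I)$ are non-decreasing from the root to the leaves. Let $I^-$ be the parent of $I$, and put $y_j=\sum_{|I|=j}(s_I^2-s_{I^-}^2)$. Apply $1-\prod\cos\theta_I\le\sum(1-\cos\theta_I)$, and then (C.1), to each character in the expansion of $\eta^2$. This gives

$$\mathbb E\,\eta(Y_j)^2\le\sum_{|I|=j-1}\eta(e_{I0}-e_{I1})^2\le16^{1-j}y_j.$$

The left side of (3) is thus at most $4\sum_j2^{-j}\sqrt{y_j}$.

For $k\in\mathbb Z$, define $y_{j,k}$ like $y_j$, after clipping every $s_I$ to the interval $[2^k,2^{k+1}]$. Then $y_j=\sum_ky_{j,k}$. Let $p_k$ be the proportion of leaves with $s_I>2^k$. Telescoping along the branches gives

$$\sum_j2^{-j}y_{j,k}\le3\cdot4^kp_k.$$

If $y_{j,k}>0$, some node of depth $j$ has $s_I>2^k$, so $2^{-j}\le p_k$. The sum of $2^{-j}$ over such $j$ is at most $2p_k$. By the Cauchy–Schwarz inequality, $\sum_j2^{-j}\sqrt{y_{j,k}}\le\sqrt6\,2^kp_k$. Therefore

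$$\sum_j2^{-j}\sqrt{y_j}\le\sqrt6\sum_k2^kp_k\le2\sqrt6\cdot2^{-J}\sum_{|I|=J}s_I.$$

Since $8\sqrt6<20$, (3) follows. ∎

**Proof of Example 1 and Theorem 3(ii).** Carrying gives the existence of the digit expansion. It is unique because the number of digit strings equals the determinant of the triangular matrix of relations, which is $|G_J|$.

The digits of $U$ are independent and uniform. A non-root node that receives an input $i\in\{0,\pm1,\pm2\}$ emits a carry in $\{0,\pm1\}$, which is nonzero with probability $|i|/4$. This gives $d_J(e_I)=4^{-J}$ for a leaf.

Fix the signs in $Y_j$. Every node of depth $j$ receives $\pm1$, and emits a nonzero carry with probability $\frac14$. By induction, a node $k$ levels higher does so with probability at most $2^{-k-2}$. The carries of two siblings at that height are independent. If they are nonzero with probabilities $p$ and $p'$, then exactly one is nonzero with probability

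$$p+p'-2pp'\ge(1-2^{-k-2})(p+p').$$

Iterating up to the root gives $d_J(Y_j)\ge2^{-j}\prod_{k\ge0}(1-2^{-k-2})\ge2^{-j-1}$, which proves (4).

If $d_J\le\tilde d\le\kappa d_J$, then (3) and (4) give $J/2\le20\kappa$. ∎

The next lemma transfers this bound to the line.

**Lemma 1.** With the notation of Example 2, let $\Gamma=\mathbb R$, or $\Gamma=\frac1n\mathbb Z$ with $n\ge Q^\ell$. Suppose that a stationary mixture $\tilde D$ on $\Gamma$ satisfies

$$D_J\le\tilde D\le\kappa(D_J+m^{-4})\qquad\text{on }\Gamma\cap[0,m^2].$$

Then $\kappa\ge J/160$.

**Proof.** Embed $G_J$ in the torus by $h\mapsto(h_i/m_i)_i$. The function $t\mapsto\mathbb P\{\bar f(V+t)\ne\bar f(V)\}$ extends $d_J$. It is even, subadditive and at most $\sum m_i|t_i|$, so it is $m^2$-Lipschitz for the supremum distance.

Prescribing the first $\ell$ digits of $x$ in base $Q$ brings $\Lambda x$ within $1/Q$ of any given point. So there is $b_i\in\Gamma\cap[0,1)$ such that $\Lambda b_i$ is within $1/Q$ of the generator of the $i$-th cyclic factor. For $0\le h_i<m_i$, put $\tau(h)=\sum h_ib_i\in[0,m^2]$. Then

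$$|D_J(\tau(h))-d_J(h)|\le m^{-4},\qquad D_J(m_ib_i)\le m^{-4}.$$

To a Gaussian madogram $\eta$ on $\Gamma$, associate the Gaussian madogram $\eta'$ on $G_J$ defined by

$$\eta'(h)^2=\operatorname{avg}_x\eta\bigl(\tau(x+h)-\tau(x)\bigr)^2.$$

The number $\tau(x)+\tau(h)-\tau(x+h)$ is a sum of $m_ib_i$ over a subset of the indices. Hence $|\eta'(h)-\eta(\tau(h))|\le\sum_i\eta(m_ib_i)$. Mixing, and using $\ell\le m/4$, gives a stationary mixture $\tilde d$ on $G_J$ with

$$|\tilde d(h)-\tilde D(\tau(h))|\le2\ell\kappa m^{-4}\le\kappa m^{-3}/2.$$

We may assume $\kappa\le J\le m$. Since $m\ge8$, it follows that $d_J/2\le\tilde d\le2\kappa d_J$ wherever $d_J\ge1/m$. By (4), this covers all the lags in (3). Therefore $J/4\le40\kappa$. ∎

**Proof of Theorem 3(i).** Identify $\mathbb Z_n$ with $\frac1n\mathbb Z/\mathbb Z$, on which $D_J/2$ is a stationary indicator variogram. Lemma 1 gives $\kappa(\mathbb Z_n)\ge J/160$ whenever $8(2J+1)2^J\le\log_2n$. For large $n$, the largest such $J$ is at least $c\log\log n$. For the remaining $n$, use $\kappa\ge1$. ∎

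**Proof of Theorem 1.** Choose integers $1\le J_1<J_2<\cdots$, and write $\pi_k=2^{-J_k}$ and $\bar m_k=2\cdot4^{J_k}$. Let the $J_k$ increase so fast that $\sum_{i>k}\pi_i\le\frac12\pi_k\bar m_k^{-4}$. By continuity, one can choose $a_k>0$ successively so that $a_k\bar m_k^2\to0$ and

$$\sum_{i<k}\pi_iD_{J_i}(x/a_i)\le\tfrac12\pi_k\bar m_k^{-4}\qquad\text{for }0\le x\le a_k\bar m_k^2.$$

Put $g(x)=\frac12\sum_k\pi_kD_{J_k}(x/a_k)$. As $\sum\pi_k\le1$, this is a continuous stationary indicator variogram. Its zeros form a proper closed subgroup of $\mathbb R$, so the origin is an isolated zero. Moreover,

$$D_{J_k}(x)\le2g(a_kx)/\pi_k\le D_{J_k}(x)+\bar m_k^{-4},\qquad0\le x\le\bar m_k^2.$$

By (2) and rescaling, it suffices to consider a stationary mixture $\tilde g$ with $g\le\tilde g\le\varepsilon g\log(1/g)$ near $0$, and to show that $\varepsilon\ge c$. Use the inequality $t\log(1/t)\le t\log(1/t_0)+t_0$ with $t_0=\pi_k\bar m_k^{-4}$, for which $\log(1/t_0)\le CJ_k$. For large $k$, the mixture $x\mapsto2\tilde g(a_kx)/\pi_k$ then satisfies the hypothesis of Lemma 1 with $\kappa=C\varepsilon J_k$. Hence $C\varepsilon\ge1/160$. ∎

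**Proof of Corollary 1.** By Theorem 2, $g\le\sum_i\eta_i\le\kappa g$ for finitely many nonzero Gaussian madograms $\eta_i$, with $\kappa=C(\log\log n)^2$. The character expansion gives $\eta_i=b_i\sqrt{1-\rho_i}$, where $\rho_i$ is a stationary correlation function and $b_i^2=\operatorname{avg}\eta_i^2$. By subadditivity, $b_i\le\max\eta_i\le2\operatorname{avg}\eta_i$. As $g\le\frac12$, we get $\sum b_i\le\kappa$.

Give $\rho_i$ the probability $b_i/\kappa$, and give the remaining mass to $\rho\equiv1$. By (2), the resulting median mixture lies between $g/(5\kappa)$ and $g$. ∎

**Proof of Corollary 2.** We may assume $d\ne0$ and factor out the subgroup where $d$ vanishes. Let $\tilde d=\sum_i\eta_i$ be the finite mixture given by Theorem 2, with zero terms omitted.

Go through the nonzero lags in order of increasing $\tilde d$. Keep a lag unless it is a combination, with coefficients in $\{0,\pm1\}$, of those already kept. The kept lags $h_1,\dots,h_k$ have distinct subset sums, so $k\le\log_2n$. Put

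$$p_i=\frac1k\sum_{l=1}^k\frac{\eta_i(h_l)}{\tilde d(h_l)},\qquad\text{so that }\sum_ip_i=1.$$

Each $h$ is a $\{0,\pm1\}$ combination of lags $h_l$ with $\tilde d(h_l)\le\tilde d(h)$. Hence $\eta_i(h)\le kp_i\tilde d(h)$.

Draw $i$ with probability $p_i$, and let $Z$ be a zero-mean Gaussian field with madogram $\eta_i/p_i$. For $x\ne y$, the variable $W=|Z(x)-Z(y)|/(2\tilde d(x-y))$ has mean $1$. Given $i$, it is half-normal with mean at most $k$, so $\mathbb EW^s\le C^ss!\,k^{s-1}$ for all integers $s\ge2$.

By Bernstein's inequality, the mean of $q$ independent copies of $W$ falls outside $[\frac12,\frac32]$ with probability at most $2\mathrm e^{-cq/k}$. For $q=\lceil Ck\log n\rceil$, a union bound gives realizations $Z_1,\dots,Z_q$ for which this happens for no pair $(x,y)$. The functions $z_l=Z_l/q$ then satisfy

$$\tilde d(x-y)\le\sum_l|z_l(x)-z_l(y)|\le3\tilde d(x-y).\qquad∎$$

**Proof of Example 3.** Let $e_k$ be the generator of the $k$-th factor, and let $X$ be uniform on $\{0,1\}^N\subset G$. Every character $\chi$ satisfies

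$$\sum_k2^{-k}|1-\chi(2^{k-1}e_k)|\le\max_k|1-\chi(e_k)|\le2\,\mathbb E|1-\chi(X)|.$$

For the first inequality, let $k$ be the first index with a nonzero term. The sum is then at most $4\cdot2^{-k}$, while $\chi(e_k)$ is a nontrivial $2^k$-th root of unity. The second inequality follows from subadditivity, by pairing the values of $X$ that differ by $e_k$.

Since $d(2^{k-1}e_k)=2^{k+1}$ and $d(X)\le2\pi\sqrt N$, summing over $\chi$ with weights $a_\chi$ gives $2N\le4\pi\kappa\sqrt N$. Finally, $\log_2|G|=N(N+1)/2$. ∎
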